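# On the branching of regularization paths for piecewise differentiable regularization terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following methods treat the critical points of $f+\lambda g$, $\lambda\ge 0$, as a curve. We ask when this is justified for a piecewise differentiable regularization term $g$, and how many branches can meet in a kink. We assume a constant rank condition, which covers all piecewise linear $g$. For almost every linear perturbation of $f$, the critical points then form a graph, whose forks and dead ends can be stable under perturbation. If the active gradients are affinely independent, this graph is always a curve precisely when $g$ is locally a read-once min–max formula. With or without independence, a parity rule selects curves in the graph that have no end points and contain all local minimizers. Finally, we show that an assumption of Gebken, Bieker and Peitz forces $g$ to be an order statistic, and we determine the maximal number of branches in that case.

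## 1. Introduction

A regularized problem
$$\min_{x\in\mathbb R^n} f(x)+\lambda g(x)$$
trades an objective $f$ against a regularization term $g$. A good value of $\lambda\ge0$ is rarely known in advance, so one computes the set $R$ of solutions for all $\lambda$, the *regularization path*. Without convexity, $R$ is replaced by the *critical regularization path*
$$R_c:=\{x\in\mathbb R^n:\ 0\in\nabla f(x)+\lambda\,\partial g(x)\text{ for some }\lambda\ge0\},$$
where $\partial g$ is the Clarke subdifferential. Algorithms move along a smooth piece of $R_c$ until they reach a kink, and then look for the next piece. This presupposes that there is exactly one.

For convex problems, piecewise linearity and piecewise smoothness of the path were established in [15, 21]. If $g$ is a maximum of smooth functions, the problem can be written as a one-parametric nonlinear program. The generic singularities of such programs were classified in [9], and in [11] their stationary points were shown to form a topological curve under regularity conditions. For more general piecewise differentiable functions, critical point theory [1, 3, 10] and genericity [7] have been studied for a single function. The recent branching criterion in [19] concerns identifiable sets of a single function of maximum type. The closest work is that of Gebken, Bieker and Peitz [6]. They allow any piecewise differentiable $g$ and give five assumptions, A1 to A5, under which $R_c$ is locally the projection of a smooth manifold. They classify kinks by the assumption that fails, and leave open how the path continues there.

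In this article we ask whether $R_c$ is a path at all, and how many branches can meet in a kink. Let $\Gamma$ be the set of critical pairs $(x,\lambda)$ with $\lambda>0$. Under a constant rank condition on $g$ and for generic $f$, we prove the following.

- $\Gamma$ is a graph with one to four branches at each point. Their number can be read off from subdifferentials (Theorem 3.5).
- A parity rule selects a part of $\Gamma$ that has no forks or dead ends and contains all local minimizers (Theorem 3.8).
- For affinely independent active gradients, $\Gamma$ is a curve for all generic $f$ if and only if $g$ is locally a *read-once* formula (Theorem 3.10).
- Assumption A1 forces $g$ to be an order statistic. The number of branches of $R_c$ is then governed by the $h$-vector of the polytope of KKT multipliers, which gives a sharp bound (Theorem 3.12).

Several ideas are borrowed. Weighting critical points by an Euler characteristic goes back to Banchoff [2], and the additivity and balancing of such weights are familiar from normal cycles [5]. The Boolean criterion we use is due to Subbotovskaya [17], and the parity count resembles that of [14]. The link between $h$-vectors and simplices crossed by a line is due to Lee and Welzl [12, 20]. Combining Sard's theorem with the classification of one-manifolds is the method of [4].

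Section 2 collects the concepts we need. Section 3 contains the results and Section 4 two examples. Section 5 lists open problems. Four technical proofs are given in the supplementary material.

## 2. Basic concepts

### 2.1. Piecewise differentiable functions

Unless stated otherwise, $f$ and all selection functions are $C^\infty$. Let $g:\mathbb R^n\to\mathbb R$ be continuous, and let $g_i$ be finitely many *selection functions*, so that $g(x)\in\{g_i(x)\}_i$ for all $x$. The *active* and *essentially active* sets are
$$I(x):=\{i: g_i(x)=g(x)\},\qquad I^e(x):=\{i: x\in\operatorname{cl}\operatorname{int}\{g=g_i\}\}.$$
Near $x^0$ we have $I^e(x)\subseteq I^e(x^0)$, and the $g_i$ with $i\in I^e(x^0)$ suffice as selection functions. Moreover, $\partial g(x)=\operatorname{conv}\{\nabla g_i(x):i\in I^e(x)\}$ (cf. [6, Section 2.1]).

**Lemma 2.1** ([16, Propositions 4.1.3 and 2.2.2])**.** *There is a family $\mathcal B$ of nonempty subsets of $I^e(x^0)$ such that*
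$$g'(x^0;u)=\min_{B\in\mathcal B}\max_{i\in B}\nabla g_i(x^0)^\top u\qquad\forall u\in\mathbb R^n.$$

For a point $x^0\in R_c$ that is not critical for $g$, the assumptions of [6] are as follows.

- **A1.** Near $x^0$, $g$ has selection functions such that (i) all are active at $x^0$, (ii) $I=I^e$, and (iii) the affine hull of their gradients has constant dimension.
- **A2.** $\nabla f(x^0)\notin\operatorname{aff}\partial g(x^0)$.
- **A3.** Zero is a convex combination, with positive weights, of $\nabla f(x^0)$ and some $\nabla g_i(x^0)$ which together form an affine basis of $\operatorname{aff}(\{\nabla f(x^0)\}\cup\partial g(x^0))$.
- **A4.** Consider the equations stating that this convex combination vanishes and that these $g_i$ agree. Their Jacobian has full rank on the solution set, or constant rank.
- **A5.** $I^e$ is constant on $R_c$ near $x^0$.

### 2.2. Read-once functions

We identify a nonconstant monotone Boolean function $\varphi$ with the corresponding min–max expression, reading $\wedge$ as $\min$ and $\vee$ as $\max$. It is *read-once* if it has a formula in $\wedge$ and $\vee$ in which no variable occurs twice. A *restriction* of $\varphi$ arises by fixing some variables. We write $|\varphi|$ for the number of inputs with value $1$. Furthermore, $m_l(\varphi)$ is the number of $c\in\{0,1\}$ for which $\varphi|_{z_l=c}$ depends on all remaining variables.

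The next lemma is a variant of Subbotovskaya's criterion [17].

**Lemma 2.2.** *Let $\varphi$ be monotone and depend on all of its $k\geq2$ variables.*

a) *If $\varphi$ is read-once, then $|\varphi|$ is odd and $m_l(\varphi)=1$ for all $l$.*

b) *If $\varphi$ is not read-once but all its nonconstant proper restrictions are, then $m_l(\varphi)\in\{0,2\}$ for all $l$.*

*Proof.* See SM1. ∎

### 2.3. Simple polytopes

Let $Q$ be a simple polytope of dimension $e$, and fix a linear function that is nonconstant on every edge. Let $h_i(Q)$ be the number of vertices with exactly $i$ ascending edges. We use the Upper Bound Theorem in the following form (cf. [13] and [22, Chapter 8]).

**Theorem 2.3.** *The numbers $h_i(Q)$ do not depend on the linear function. If $Q$ has at most $e+d$ facets, $d\ge1$, then*
$$1\le h_i(Q)\le\binom{\min(i,e-i)+d-1}{d-1},\qquad 0\le i\le e.$$
*Duals of cyclic polytopes attain all upper bounds simultaneously.*

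## 3. The branching of the regularization path

Let
$$\Gamma:=\{(x,\lambda)\in\mathbb R^n\times\mathbb R^{>0}:\ \xi\in\partial g(x)\},\qquad\text{where }\xi=\xi(x,\lambda):=-\nabla f(x)/\lambda .$$
This set is closed in $\mathbb R^n\times\mathbb R^{>0}$. We call $x\in R_c$ *proper* if $\nabla f(x)\ne0$ and $0\notin\partial g(x)$. A set has *valence* $\nu$ at a point if, near that point, it consists of the point and $\nu$ otherwise disjoint smooth arcs starting there. Points of valence $1$ and $3$ are *dead ends* and *forks*.

**Example 3.1.** a) Let $g$ be the median of $x_1,x_2,x_3$ and $f(x)=\frac12\|x-(2,1,0)\|^2$. Near $0$ we have $\xi_1,\xi_2>0$, which forces $x_1=x_2$. There,
$$R_c=\{(t,t,0):t\in\mathbb R\}\cup\{(t,t,t):t\le0\},$$
so $0$ is a fork.

b) Let $g(x)=\max\{\min(x_1,x_2),\min(x_2,x_3),\min(x_3,x_4)\}$ and $f(x)=\frac12\|x-(1,0,1,1)\|^2$. Near $0$, criticality forces $1,3,4\in I^e(x)$, so $x_1=x_3=x_4=t$. If $x_2>t$, then locally $g=\max(x_1,x_3)$. If $x_2<t$, then locally $g=\min(x_3,x_4)$. Both are impossible. Thus $R_c=\{(t,t,t,t):t\le0\}$ near $0$, which is a dead end.

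Both features persist under small linear perturbations of $f$.

Throughout this section we make the following assumption. It extends A1(iii) to subsets, in the manner of the constant rank qualification [8].

**Assumption CR.** *For every $x^0$, the gradients $\nabla g_i(x^0)$, $i\in I^e(x^0)$, are pairwise distinct. For every nonempty $J\subseteq I^e(x^0)$, the dimension of $\operatorname{aff}\{\nabla g_i(x):i\in J\}$ is constant near $x^0$.*

This holds for every piecewise linear $g$. It also holds for the exact penalty function under the linear independence condition of [6, Section 4.2]. In some statements we use a stronger condition.

**Assumption AI.** *For every $x$, the gradients $\nabla g_i(x)$, $i\in I^e(x)$, are affinely independent.*

By Sard's theorem, any min–max formula in smooth functions satisfies AI after almost any constants are added to these functions.

### 3.1. The structure of $g$

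For an index set $J$, let
$$g_J:=\max_{i\in J}g_i,\qquad M_J:=\{x: g_i(x)=g_J(x)\ \forall i\in J\},\qquad P_J(x):=\operatorname{conv}\{\nabla g_i(x):i\in J\}.$$
When $x^0$ is fixed, we abbreviate
$$K:=I^e(x^0),\quad a_i:=\nabla g_i(x^0),\quad P_J:=P_J(x^0),\quad P:=P_K=\partial g(x^0),\quad d:=\dim P.$$
By the constant rank theorem, $M_J$ is a submanifold of codimension $\dim P_J$ near $x^0$ for $J\subseteq K$. In particular, $M_I=M_J$ near $x^0$ if $I\subseteq J$ and $\dim P_I=\dim P_J$.

**Lemma 3.2.** *With $\mathcal B$ as in Lemma 2.1, the following holds near $x^0$.*

a) $g=\min_{B\in\mathcal B}g_B$.

b) $I^e(x)=K$ *for all* $x\in M_K$.

*Proof.* See SM2. ∎

We call the sets $\operatorname{aff}P_I$, $\emptyset\ne I\subseteq K$, *flats*, and those of dimension $d-1$ *hyperplanes*. Let $H$ be a hyperplane and $J:=\{i\in K:a_i\in H\}$. Call its two open sides in $\operatorname{aff}P$ positive and negative.

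Near $x^0$, the hypersurface $M_K$ divides $M_J$ into two components $M_J^+$ and $M_J^-$. The normal of $H$ in $\operatorname{aff}P$ is tangent to $M_J$. For $l\in K\setminus J$, the derivative of $g_l-g_J$ along this normal is nonzero. So we can label the components as follows: on $M_J^+$, we have $g_l>g_J$ if $a_l$ lies on the positive side and $g_l<g_J$ if it lies on the negative side. On $M_J^-$ the inequalities are reversed.

Consider the subsets of $M_J^\pm$ on which $I^e$ equals a given $I\subseteq J$. They are open by Lemma 3.2 b), applied at their points. Their union is the closed subset $\{g=g_J\}$. By connectedness, $I^e$ is therefore either a constant subset of $J$ on $M_J^\pm$, or everywhere disjoint from $J$.

**Definition 3.3.** The component $M_J^\pm$ is a *wall* at $x^0$ if $I^e\equiv I$ on it for some $I$ with $\operatorname{aff}P_I=H$. We call $P_I$ the *polytope* of the wall.

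Walls depend only on $g$. For convex $g$, their polytopes are the facets of $P$. In general, a hyperplane carries zero, one or two walls, and it may cut through $P$.

### 3.2. The structure of $\Gamma$ and $R_c$

Fix a countable cover of $\mathbb R^n$ by open sets $U$. Each is a neighborhood of a point $\bar x$ on which CR holds for $\bar x$ and $I^e\subseteq I^e(\bar x)$. Put
$$E_I(x):=\operatorname{span}\{(\nabla g_i(x),1):i\in I\}.$$
For nonempty $K,I,I'\subseteq I^e(\bar x)$, the spaces $E_I$, $E_{I'}$ and $E_I+E_{I'}=E_{I\cup I'}$ have constant dimension on $U$. Hence
$$N(K,I,I'):=\{(x,\eta,\lambda):x\in M_K\cap U,\ (\eta,\lambda)\in E_I(x)\cap E_{I'}(x)\}$$
is a manifold of dimension $n-\dim P_K(x)+\dim(E_I\cap E_{I'})$.

**Definition 3.4.** The objective $f$ is *generic* if $0$ is a regular value of $\Phi(x,\eta,\lambda):=\nabla f(x)+\eta$ on each of these manifolds.

By Sard's theorem, for every $f$ the function $f_w(x):=f(x)-w^\top x$ is generic for almost every $w\in\mathbb R^n$.

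**Theorem 3.5.** *Let $f$ be generic, $(x^0,\lambda^0)\in\Gamma$ and $\xi^0:=\xi(x^0,\lambda^0)$.*

a) *Apart from $\operatorname{aff}P$, at most one flat contains $\xi^0$, and it is a hyperplane. If there is one, we call $(x^0,\lambda^0)$ a* junction*. Junctions do not accumulate in $\Gamma$, and away from them $\Gamma$ is a smooth curve.*

b) *The valence of $\Gamma$ at $(x^0,\lambda^0)$ is $b+m$. Here $b=2$ if $\xi^0\in\operatorname{ri}P$ and $b=1$ otherwise, and $m\le2$ is the number of walls whose polytope contains $\xi^0$.*

*Proof.* All statements below refer to a small neighborhood of $(x^0,\lambda^0)$. For $I\subseteq K$, let
$$C_I:=\{(x,\lambda):x\in M_I,\ \xi\in\operatorname{aff}P_I(x)\}.$$
This is a copy of the zero set of $\Phi$ on the $(n+1)$-dimensional manifold $N(I,I,I)$, so it is a closed one-dimensional submanifold. Every $(x,\lambda)\in\Gamma$ lies on $C_{I^e(x)}$. By closedness, only those $C_I$ with $\xi^0\in\operatorname{aff}P_I$ contribute.

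If $\xi^0\in\operatorname{aff}P_I\cap\operatorname{aff}P_{I'}$, then $\Phi$ has a zero on $N(K,I,I')$. This manifold must then have dimension at least $n$, which means $\dim(E_I\cap E_{I'})\ge d$. Taking $I=I'$ excludes flats of dimension below $d-1$. Two different hyperplanes are excluded as well. So $\Gamma\subseteq C_K$ if there is no junction. At a junction with hyperplane $H$ and index set $J$, we have $\Gamma\subseteq C_K\cup C_J$.

At a junction, $N(K,J,J)$ is a hypersurface in both $N(K,K,K)$ and $N(J,J,J)$. It has dimension $n$, so $D\Phi$ is injective on its tangent space. Hence both curves cross it transversally, with two consequences:

- Along $C_K$, the vector $\xi$ crosses $H(x):=\operatorname{aff}P_J(x)$. Let $C_K^\pm$ be the half on which $\xi$ lies on the side $\pm$.
- Along $C_J$, the point $x$ crosses $M_K$ transversally within $M_J$. Let $C_J^\pm$ be the half over $M_J^\pm$.

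We claim the following for $S\subseteq K$.

(i) On $C_K$ if there is no junction, and on $C_J$ if $S\subseteq J$, we have $\xi\in P_S(x)$ if and only if $\xi^0\in P_S$.

(ii) On $C_K^\pm$, we have $\xi\in P_S(x)$ if and only if $\xi^0\in P_S$ and some $a_l$, $l\in S$, lies on the side $\pm$ of $H$.

The condition $\xi^0\in P_S$ is necessary by closedness, so assume it.

In (i), Carathéodory's theorem places $\xi^0$ in the relative interior of a simplex with vertices indexed by $S$. This simplex spans $\operatorname{aff}P$ or $H$, respectively, since no smaller flat contains $\xi^0$. Its barycentric coordinates remain positive along the curve.

In (ii), the second condition is necessary because $\nabla g_i(x)\in H(x)$ for $i\in J$, while the other gradients stay on their sides. If it holds, then $P_S$ spans $\operatorname{aff}P$. If $P_S$ has points on both sides of $H$, no supporting flat contains $\xi^0$. Then $\xi^0\in\operatorname{ri}P_S$, and this persists. Otherwise $\xi^0$ lies in the relative interior of a $(d-1)$-simplex indexed by a subset of $S\cap J$. Adding the vertex $l$ gives a $d$-simplex in which $\xi$ has positive coordinates on $C_K^\pm$. This proves the claim.

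On $C_K$ we have $\partial g(x)=P_K(x)$ by Lemma 3.2 b). The claim with $S=K$ shows that exactly $b$ halves of $C_K$ lie in $\Gamma$.

If a point of $C_J^\pm$ lies in $\Gamma$, then $I^e(x)$ spans a flat containing $\xi^0$. This flat is $H$, because $x\notin M_K$. So $M_J^\pm$ is a wall. By (i), the half $C_J^\pm$ lies in $\Gamma$ if the polytope of this wall contains $\xi^0$, and is disjoint from $\Gamma$ otherwise. This proves b).

Finally, $\xi$ lies in no proper flat of $\operatorname{aff}P_K(x)$ on $C_K^\pm$, and in no proper flat of $H(x)$ on $C_J^\pm$. The same holds on $C_K$ if there is no junction. So there are no other junctions nearby. ∎

**Corollary 3.6.** *Let $f$ be generic, let $x^0\in R_c$ be proper, and let $L:=\{-t\nabla f(x^0):t>0\}$. Let $m$ be the number of walls whose polytope meets $L$. If A2 holds, then $R_c$ has valence $b+m\le4$ at $x^0$. Otherwise it has valence $m$. In both cases, A5 holds if and only if $m=0$.*

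*Proof.* Since $x^0$ is proper, the points of $R_c$ near $x^0$ come from points of $\Gamma$ near the compact set $\{x^0\}\times\Lambda$, where $\Lambda:=\{\lambda:(x^0,\lambda)\in\Gamma\}$. Each half $C_J^\pm\subseteq\Gamma$ projects to an embedded arc in its wall. Different walls are disjoint, since their sets $I^e$ differ or they are the two components of the same $M_J\setminus M_K$.

If A2 holds, the line $\mathbb R\nabla f(x^0)$ meets $\operatorname{aff}P$ in a single point. Then $\Lambda$ is a singleton and $\lambda$ is a smooth function of $x$ on $C_K$. So the projection embeds $C_K$ in $M_K$.

If A2 fails, the line lies in $\operatorname{aff}P$. The curve $C_K$ then contains $\{x^0\}\times\mathbb R^{>0}$, so it coincides with this set near $\{x^0\}\times\Lambda$ and projects to $x^0$. What remains is one arc for each wall whose polytope meets $L$.

In both cases, $I^e$ differs from $K$ exactly on the arcs in walls. ∎

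In [6], A5 can be checked only once the path is known. For generic $f$, Corollary 3.6 turns it into a test on $g$ and $\nabla f(x^0)$.

### 3.3. The odd part of $\Gamma$

We now decide which branch to follow. Consider the cone of descent directions and the weight
$$D(x,\lambda):=\{u:(f+\lambda g)'(x;u)<0\},\qquad \omega(x,\lambda):=1-\chi(D(x,\lambda)),$$
where $\chi$ is the Euler characteristic of singular homology. Let $\Gamma_{\rm odd}$ be the closure in $\mathbb R^n\times\mathbb R^{>0}$ of the set where $\omega$ is odd. We write $[\,\cdot\,]$ for the truth value of a statement.

**Lemma 3.7.** *For $x$ near $x^0$,*
$$\omega(x,\lambda)=\sum_{\emptyset\ne\mathcal A\subseteq\mathcal B}(-1)^{|\mathcal A|-1}\,[\,\xi\in\partial g_{\cup\mathcal A}(x)\,]. \tag{3.1}$$
*In particular, $\omega=0$ outside $\Gamma$.*

*Proof.* Let $\mathcal B(x):=\{B\in\mathcal B:g_B(x)=g(x)\}$. The cone $D_S:=\{u:g_S'(x;u)<\xi^\top u\}$ is open and convex, and it is empty if and only if $\xi\in\partial g_S(x)$. By Lemma 3.2 a), $D$ is the union of the $D_B$ with $B\in\mathcal B(x)$. For $\mathcal A\subseteq\mathcal B(x)$ we have $\bigcap_{B\in\mathcal A}D_B=D_{\cup\mathcal A}$. Inclusion–exclusion for $\chi$ therefore gives (3.1) with the sum restricted to $\mathcal A\subseteq\mathcal B(x)$.

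Fix $B_0\in\mathcal B(x)$. If $\mathcal A\not\subseteq\mathcal B(x)$, then $g_{\cup\mathcal A}(x)>g_{B_0}(x)$. Adding or removing $B_0$ does not change $g_{\cup\mathcal A}$ near $x$, so the remaining terms cancel in pairs.

For the last statement, take $x=x^0$ and note that $\partial g_S(x^0)\subseteq P$. ∎

**Theorem 3.8.** *Let $f$ be generic. Away from junctions, $\omega$ is locally constant on $\Gamma$. At a junction, it is constant on each of the four halves, and*
$$\omega(C_K^+)+\omega(C_J^+)=\omega(x^0,\lambda^0)=\omega(C_K^-)+\omega(C_J^-). \tag{3.2}$$
*Consequently:*

a) *$\Gamma_{\rm odd}\subseteq\Gamma$ has valence $2$ at each of its points, except where two smooth curves $C_K,C_J\subseteq\Gamma_{\rm odd}$ cross.*

b) *If $x$ is a local minimizer of $f+\lambda g$, $\lambda>0$, then $(x,\lambda)$ is a point of valence $2$ of $\Gamma_{\rm odd}$.*

c) *Under AI, $\Gamma_{\rm odd}$ is a one-dimensional topological manifold without boundary.*

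*Proof.* By (3.1), it suffices to prove the constancy statements and (3.2) for $\iota_S:=[\,\xi\in\partial g_S(x)\,]$, $S\subseteq K$. Away from junctions this is claim (i) in the proof of Theorem 3.5. At a junction, $\iota_S$ vanishes nearby if $\xi^0\notin P_S$. So let $\xi^0\in P_S$. By symmetry it suffices to treat the sign $+$. For $x\in M_J^+$, let $T:=\{i\in S:g_i(x)=g_S(x)\}$.

Suppose some $a_l$, $l\in S$, lies on the positive side of $H$. Then $\iota_S=1$ on $C_K^+$ by (ii). On $C_J^+$ we have $T\cap J=\emptyset$, and $P_T$ does not span $\operatorname{aff}P$ because $x\notin M_K$. Hence $\xi^0\notin P_T$, and $\iota_S=0$ on $C_J^+$.

Suppose no such $a_l$ exists. Then $\iota_S=0$ on $C_K^+$ by (ii). Moreover, $\xi^0\in P_{S\cap J}$ and $T=S\cap J$. So $\iota_S=1$ on $C_J^+$ by (i). This proves (3.2).

If $\omega(x^0,\lambda^0)$ is odd, then (3.2) shows that exactly two halves are odd. If it is even, then zero, two or four halves are odd. This gives a). At a local minimizer, $D=\emptyset$ and $\omega=1$, which gives b). Under AI, $P$ is a simplex, so $b=1$ at every junction and at most three halves lie in $\Gamma$. This gives c). ∎

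So there is a canonical continuation at every kink: take the other odd branch, and go straight at crossings. This rule also works globally.

**Corollary 3.9.** *Let $f$ be generic and strongly convex with minimizer $x^*$, and let $g$ be Lipschitz. The rule above defines a piecewise smooth curve that starts at $(x^*,0)$ and along which $\lambda\to\infty$.*

*Proof.* Suppose $K=I^e(x^*)$ contains two indices $i\neq l$. Then $(x^*,0,0)$ is a zero of $\Phi$ on $N(K,\{i\},\{l\})$, whose dimension is less than $n$. This is impossible, so $g$ is smooth near $x^*$.

On $\Gamma$ we have $\|x-x^*\|\le c\lambda$ for some constant $c$. By the implicit function theorem, the part of $\Gamma$ with small $\lambda$ is therefore a single arc, and $\omega=1$ on it.

Separating the two strands at each crossing turns $\Gamma_{\rm odd}$ into a one-manifold without boundary, on which $\lambda$ is a proper map to $(0,\infty)$. The component of our arc is noncompact, so it is a line. Only one of its ends has $\lambda\to0$. Hence $\lambda\to\infty$ at the other. ∎

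### 3.4. Regularization terms without branching

In this subsection we assume AI. The differences $g_i-g_{i_0}$, $i\in K\setminus\{i_0\}$, are then part of a coordinate system. So every ordering of the $g_i$, $i\in K$, with or without ties, occurs arbitrarily close to $x^0$.

By Lemma 3.2 a), there is thus a unique monotone Boolean function $\varphi_{x^0}$ with
$$g=\varphi_{x^0}\big((g_i)_{i\in K}\big)\quad\text{near }x^0.$$
A min–max expression depends on $z_i$ exactly if it selects $z_i$ for some strict ordering. Hence $\varphi_{x^0}$ depends on all its variables. For $x$ near $x^0$, we obtain $\varphi_x$ by setting $z_l=1$ if $g_l(x)>g(x)$, setting $z_l=0$ if $g_l(x)<g(x)$, and discarding irrelevant variables. Every nonconstant restriction arises in this way.

The hyperplanes are spanned by the facets $P_{K\setminus\{l\}}$. On the two associated components, $g$ is given by $\varphi_{x^0}|_{z_l=1}$ and $\varphi_{x^0}|_{z_l=0}$. By Theorem 3.5, a junction with $\xi^0\in P_{K\setminus\{l\}}$ therefore has
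$$\text{valence}=1+m_l(\varphi_{x^0}). \tag{3.3}$$

Away from junctions, $\xi^0\in P_S$ holds only for $S=K$. By inclusion–exclusion, $\varphi_{x^0}$ has $\sum_{\mathcal A}(-1)^{|\mathcal A|-1}2^{|K\setminus\cup\mathcal A|}$ zeros. Comparing this with (3.1) gives
$$\omega(x^0,\lambda^0)\equiv|\varphi_{x^0}|\pmod 2. \tag{3.4}$$
For instance, the median has $|\varphi|=4$. So in Example 3.1 a), the odd curve runs along $(t,t,0)$.

**Theorem 3.10.** *Under AI, the following are equivalent.*

a) *$\varphi_x$ is read-once for every $x\in\mathbb R^n$.*

b) *$\Gamma=\Gamma_{\rm odd}$ for every generic $f$.*

c) *$\Gamma$ is a one-dimensional topological manifold without boundary for every generic $f$.*

*If they hold and $f$ is generic, then $R_c$ has valence $2$ at every proper point. If they fail, there is a strongly convex quadratic $f$ such that, for almost every small $w$, the set $\Gamma$ of $f_w$ has a fork or a dead end.*

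*Proof.* Points that are not junctions are dense in $\Gamma$. So a) implies b) by (3.4) and Lemma 2.2 a), the case $|K|=1$ being trivial. By Theorem 3.8 c), b) implies c).

Under a), each facet of $P$ is the polytope of exactly one wall. If A2 fails at a proper point, then $L\cap P$ is a nondegenerate segment because $b\ge1$. Each of its end points lies in exactly one facet. Corollary 3.6 thus gives valence $2$, whether or not A2 holds.

Now let a) fail. Choose $x^0$ with $\varphi_{x^0}$ not read-once and $|K|$ minimal. Then Lemma 2.2 b) applies. The affine hulls of the facets of a simplex have no common point, so there is a $J=K\setminus\{l\}$ with $0\notin\operatorname{aff}P_J$. The $d$ vectors $a_i$, $i\in J$, are then a basis of a subspace $V$.

Let $T$ be the tangent space of $M_K$ at $x^0$. Since $\dim T=\dim V^\perp$, these two spaces have a common complement $Z$. Choose a positive definite symmetric matrix $A$ for which $T$ and $Z$ are $A$-orthogonal. Then $AT=Z^\perp$, so $AT\cap V=\{0\}$. Put
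$$f(x):=\frac t2(x-x^0)^\top A(x-x^0)-\sum_{i\in J}a_i^\top x .$$
The map
$$M_K\times(\mathbb R^{>0})^J\to\mathbb R^n,\qquad(x,\mu)\mapsto\nabla f(x)+\sum_{i\in J}\mu_i\nabla g_i(x)$$
vanishes at $(x^0,(1,\dots,1))$. For large $t$, its derivative there is invertible. So it attains every small $w$ at some $(x,\mu)$ with $x\in M_K$ close to $x^0$.

If $f_w$ is generic, then $(x,\sum_i\mu_i)$ is a junction for $f_w$ with $\varphi_x=\varphi_{x^0}$. By (3.3) and Lemma 2.2 b), its valence is $1$ or $3$. In particular, c) fails. ∎

### 3.5. The number of branches under Assumption A1

We now drop AI. If A2 fails, Corollary 3.6 permits a large valence, and we determine how large it can be under A1. In [6], condition A1(ii) is expected to be mild. It turns out to be very restrictive.

**Lemma 3.11.** *Let $g_1,\dots,g_k$ be $C^1$ selection functions of $g$ on a connected open set $U$. Assume that their gradients are pairwise distinct at each point and that $I=I^e$ on $U$. Then there is a $j\in\{0,\dots,k-1\}$ such that $g(x)$ is the $(j+1)$-th largest of $g_1(x),\dots,g_k(x)$ for all $x\in U$.*

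*Proof.* See SM3. ∎

For a proper point $x^0$, consider the polytope of normalized KKT multipliers
$$Q:=\Big\{\beta\in(\mathbb R^{\ge0})^K:\ \sum_i\beta_i=1,\ \sum_i\beta_ia_i\in\mathbb R\nabla f(x^0)\Big\}.$$

**Theorem 3.12.** *Let $f$ be generic and let $x^0\in R_c$ be proper. Assume that A1 holds for the $k$ functions $g_i$, $i\in K$, and let $j$ be as in Lemma 3.11. Assume that A2 fails.*

a) *$Q$ is a simple polytope of dimension $k-d$. The valence $\nu$ of $R_c$ at $x^0$ satisfies*
$$\nu\ \le\ 2\sum_{i=j-d+1}^{j}h_i(Q)\ \le\ 2\sum_{i=j-d+1}^{j}\binom{\min(i,k-d-i)+d-1}{d-1}, \tag{3.5}$$
*where terms with $i\notin\{0,\dots,k-d\}$ are omitted.*

b) *If any $d+1$ of the $a_i$ are affinely independent, the first inequality is an equality.*

c) *Let $k>n\ge2$ and $0\le j<k$. Let $Q_0$ be any simple polytope of dimension $k-n$ with at most $k$ facets. Then there are a piecewise linear $g$ and a strongly convex quadratic $f$ with the following property. For almost every small $w$, the situation of b) occurs for $f_w$ at $x^0=0$, with $d=n$ and $Q$ combinatorially equivalent to $Q_0$. In particular, (3.5) is sharp.*

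*Proof.* Since A2 fails, the line $\mathbb R\nabla f(x^0)$ lies in $\operatorname{aff}P$. So the equations defining $Q$ have rank $d$. Since $x^0$ is proper, $\sum_i\beta_ia_i\in L$ for all $\beta\in Q$. By Theorem 3.5 a), the support of each $\beta\in Q$ spans at least a hyperplane, so it has at least $d$ elements.

Thus every vertex of $Q$ has exactly $d$ positive entries, and $Q$ is simple of dimension $k-d$ with at most $k$ facets. The edges at a vertex correspond to the indices $l$ outside its support. Along such an edge, $\beta_l$ is the only entry that becomes positive.

Let $H$ be a hyperplane with index set $J$ such that $P_J$ meets $L$. As junctions do not accumulate, $L$ crosses $H$ transversally. The set
$$Q_H:=\{\beta\in Q:\beta_l=0\ \forall l\notin J\}$$
is a face of dimension $|J|-d$. Every vertex of $Q$ lies in exactly one such face, namely that of the hyperplane spanned by its support.

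The linear function $\tau(\beta):=-\nabla f(x^0)^\top\sum_i\beta_ia_i$ measures position along $L$, so it is constant on $Q_H$. Let the positive side of $H$ be the one that $L$ enters as $\tau$ increases, and let $p$ be the number of $a_l$ on this side. An edge that leaves $Q_H$ and corresponds to $l$ moves $\sum_i\beta_ia_i$ to the side of $a_l$. So at each vertex of $Q_H$, exactly $p$ of these edges ascend and the others descend.

Perturb $\tau$ slightly so that it is nonconstant on all edges. Apply the lower bound in Theorem 2.3 to $Q_H$. It shows that the numbers of ascending edges of $Q$ at the vertices of $Q_H$ are precisely
$$p,\ p+1,\ \dots,\ p+|J|-d. \tag{3.6}$$

On $M_J^+$, exactly $p$ functions lie above $g_J$. Hence $g=g_J$ there if and only if $p\le j\le p+|J|-1$. In that case A1(ii) gives $I^e=J$, so $M_J^+$ is a wall with polytope $P_J$. Otherwise it is not a wall. The inequalities hold exactly if the list (3.6) meets $\{j-d+1,\dots,j\}$.

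So the number of walls $M_J^+$ whose polytope meets $L$ is at most $\sum_{i=j-d+1}^jh_i(Q)$. Equality holds if $|J|=d$ for all hyperplanes, since each $Q_H$ is then a single vertex. The same argument with $-\tau$ counts the walls $M_J^-$. Corollary 3.6 and Theorem 2.3 now give a) and b). For c), see SM4. ∎

For a maximum or minimum, (3.5) gives $\nu\le2$. In the situation of b) with $d\ge2$, every other order statistic has $\nu\ge4$. In the plane, the maximal valence with $k$ selection functions is $2(k-1)$, attained by a median. For $k=2n$ and $j=n-1$, the maximal valence is at least $2\binom{\lfloor n/2\rfloor+n-1}{n-1}$, which is exponential in $n$. By b) and c), the $g$-theorem for polytopes (cf. [18]) describes all valences that can occur in general position.

## 4. Examples

### 4.1. Capped $\ell^1$-penalty

Let $g(x)=\sum_i\min(|x_i|,1)$, which is piecewise linear. Each $\partial g(x^0)$ is a box. A wall arises by moving exactly one coordinate off its breakpoint, to the left or to the right. So each facet of the box is the polytope of exactly one wall, and there are no other walls. By Theorem 3.5, $\Gamma$ is a curve for every generic $f$.

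Nevertheless, A1(ii) cannot be achieved by any choice of $C^1$ selection functions. Let $n=2$ and $y=x-(0,1)$, so that locally $g=1+|y_1|+\min(y_2,0)$. Some selection function $\tilde g$ agrees with $g$ on open subsets of the quadrant $\{y_1,y_2>0\}$ that accumulate at $y=0$. Hence $\tilde g=1+y_1+o(\|y\|)$. On the opposite open quadrant,
$$\tilde g-g=2y_1-y_2+o(\|y\|).$$
This function has zeros arbitrarily close to $y=0$, and its gradient does not vanish there. At these points $\tilde g$ is active but not essentially active. So the modification of selection functions suggested in [6, Section 3.1] is not always possible.

### 4.2. Order statistics

Let $g(x)=x_3+\min(|x_1|,|x_2|)$. This is the second largest of the four functions $x_3\pm x_1$ and $x_3\pm x_2$, and they satisfy A1 at $x^0=0$. Let
$$f(x)=\|x\|^2+x_2x_3-\tfrac12x_1-x_3 .$$
Then $\lambda^0=1$ and $\xi^0=(\frac12,0,1)$. The polytope $P$ is the square with vertices $(\pm1,0,1)$ and $(0,\pm1,1)$.

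Assumption A2 holds, and A3 holds with the gradients $(1,0,1)$ and $(0,\pm1,1)$. The equations in A4 force $x_1=x_2=0$ and $\partial_3f<0$. So the four gradients involved are affinely independent, a kernel vector of the Jacobian is determined by its $x_3$-component, and A4 holds.

However, $\xi^0$ lies on a diagonal of $P$, which is the polytope of the two walls $\{x_1=0,\ \pm x_2>0\}$. Solving the criticality condition near $0$ gives
$$R_c=\{(0,0,t):t\in\mathbb R\}\cup\{(0,t,-2t):t\in\mathbb R\}.$$
Thus A1 to A4 imply neither A5 nor the absence of branching, even for strongly convex $f$. By (3.1), $\omega=-1$ on the first line, $\omega=1$ on the second, and $\omega=0$ at their intersection. So the crossings in Theorem 3.8 a) do occur.

## 5. Conclusion

We have shown that the critical regularization path is generically a graph, and we have computed its valences. For affinely independent gradients, read-once formulas are exactly the regularization terms for which it is always a curve. In general, its odd part can be followed through every kink and contains all local minimizers. Under Assumption A1 of [6], the maximal number of branches follows from the Upper Bound Theorem.

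Some questions remain open.

- Theorem 3.10 needs AI. For degenerate piecewise linear $g$, we only have the geometric criterion of Theorem 3.5. Is a read-once representation still necessary for $\Gamma$ to be a curve?
- What is the maximal valence of $R_c$ for $k$ selection functions if A1(ii) is dropped?
- We make no claim about the cost of evaluating the parity of $\omega$. For which classes of $g$ can this be done efficiently?

## Supplementary materials

### SM1. Proof of Lemma 2.2

a) The numbers of ones and of zeros of a Boolean function have the same parity. For functions of disjoint variables, $\wedge$ multiplies the numbers of ones and $\vee$ multiplies the numbers of zeros. So $|\varphi|$ is odd by induction.

In a read-once formula with binary gates, let $\psi$ be the sibling of the leaf $z_l$. One value of $z_l$ replaces their gate by $\psi$, which leaves a read-once formula in all remaining variables. The other value erases the variables of $\psi$. Hence $m_l=1$.

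b) A function with an irrelevant variable has an even number of ones. Together with a), this shows that $\varphi|_{z_l=c}$ has an odd number of ones exactly if it depends on all remaining variables. Hence $m_l\equiv|\varphi|\pmod2$ for every $l$. It therefore suffices to exclude that $m_l=1$ for all $l$.

Assume this is the case. For $i\ne l$, write $i\xrightarrow{c}l$ if $\varphi|_{z_i=c}$ does not depend on $z_l$. Every index has an outgoing arrow, so there is a cycle. If $i\xrightarrow{c}l\xrightarrow{c'}r$ with $r\ne i$, then $\varphi|_{z_i=c}=\varphi|_{z_i=c,\,z_l=c'}$ does not depend on $z_r$. So $i\xrightarrow{c}r$, and a shortest cycle has the form $i\xrightarrow{c}l\xrightarrow{c'}i$.

Denote by $\varphi_{00},\dots,\varphi_{11}$ the restrictions of $\varphi$ in $(z_i,z_l)$. If $c\ne c'$, then $\varphi_{00}=\varphi_{11}$. By monotonicity, $\varphi$ would depend on neither variable, which is false.

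If $c=c'=0$, then $\varphi_{00}=\varphi_{01}=\varphi_{10}$. So $\varphi$ arises from the read-once function $\varphi|_{z_l=1}$ by substituting $z_i\wedge z_l$ for $z_i$. The case $c=c'=1$ is dual. In both cases $\varphi$ is read-once, a contradiction. ∎

### SM2. Proof of Lemma 3.2

Let $i\in K$ and $s\in\{\pm1\}^{K\setminus\{i\}}$, and put $\psi_l:=s_l(g_l-g_i)$. We say that $x$ has the *pattern* $(i,s)$ if $g(x)=g_i(x)$ and $\psi_l(x)>0$ for all $l$. Since the gradients are distinct, points with a pattern are dense near $x^0$. Shrink the neighborhood so that every pattern occurring in it occurs arbitrarily close to $x^0$, and fix such a pattern.

We claim that there is a $u$ with $\nabla\psi_l(x^0)^\top u>0$ for all $l$. Otherwise, Gordan's theorem gives a relation $\sum_{l\in C}c_l\nabla\psi_l(x^0)=0$ with positive coefficients and minimal support $C$. By minimality, the proper subsets of these gradients are linearly independent. By CR, the relation persists near $x^0$ with continuous positive coefficients $c_l(x)$.

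Fix $r\in C$. Extend $y_l:=\psi_l$, $l\in C\setminus\{r\}$, to coordinates $y$ that are centered at $x^0$ and range over a ball. Then $d\psi_r=-\sum_{l\ne r}(c_l/c_r)\,dy_l$. Integrating along the segment from $0$ to $y$ shows that $\psi_r<0$ wherever all these $y_l$ are positive. This contradicts the occurrence of the pattern and proves the claim.

There is an $\varepsilon>0$ such that all $\psi_l$ increase along $x+tu$, $0\le t\le\varepsilon$, for all $x$ close to $x^0$. If $x$ has the pattern $(i,s)$, then $g_i$ differs from all other $g_l$ on this segment. By connectedness, $g=g_i$ on it. Letting $x\to x^0$ gives $g'(x^0;u)=a_i^\top u$.

a) Whether a min–max expression equals its $i$-th argument depends only on the signs of the differences between the other arguments and the $i$-th. The expression in Lemma 2.1 selects $i$ at $u$, where these signs are $s$. So $\min_Bg_B(x)=g_i(x)$ whenever the signs at $x$ are $s$. Thus $g=\min_Bg_B$ on a dense set, and everywhere near $x^0$ by continuity.

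b) Each $i\in K$ occurs in some pattern $(i,s)$. Let $u$ be as above and let $x\in M_K$ be close to $x^0$. For small $t>0$, the signs at $x+tu$ are $s$. By a), $g=g_i$ near these points, so $i\in I^e(x)$. ∎

### SM3. Proof of Lemma 3.11

The sets $Z_{il}:=\{g_i=g_l\}$, $i\ne l$, are $C^1$ hypersurfaces. For distinct $i,l,r$, we claim that the closed set $\{x:i,l,r\in I(x)\}$ is nowhere dense in $Z_{il}$.

Otherwise it contains a nonempty relatively open set $O\subseteq Z_{il}$. Choose $x\in O$ with $|I(x)|$ minimal. Then $I$ is constant on $O$ near $x$. So all hypersurfaces $Z_{pq}$ with distinct $p,q\in I(x)$ coincide with $Z_{il}$ near $x$. On each side of $Z_{il}$, the functions $g_p$, $p\in I(x)$, take pairwise different values, so $g$ equals a single one of them. Hence $|I^e(x)|\le2<|I(x)|$, a contradiction.

Removing a closed nowhere dense subset of a hypersurface does not disconnect an open set, because the two sides remain locally joined through the rest of the hypersurface. Applying this finitely often shows that $U_2:=\{x\in U:|I(x)|\le2\}$ is connected.

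On the dense open set where $|I(x)|=1$, let $\rho(x)$ be the number of $i$ with $g_i(x)>g(x)$. Near a point with $I(x)=\{i,l\}$, both functions are essentially active. So $g$ is locally $\max(g_i,g_l)$ or $\min(g_i,g_l)$, and $\rho$ has the same value on both sides of $Z_{il}$. Thus $\rho$ extends to a locally constant function on $U_2$, which equals some constant $j$. Therefore $g$ is the $(j+1)$-th largest of the $g_i$ on a dense set, and everywhere by continuity. ∎

### SM4. Proof of Theorem 3.12 c)

Write $Q_0=\{y\in\mathbb R^{k-n}:s_i(y)\ge0,\ i=1,\dots,k\}$, with one affine function for each facet and positive constants for the remaining indices. Since $Q_0$ is bounded, we can scale the $s_i$ so that $\sum_is_i\equiv1$. Then $(s_1,\dots,s_k)$ maps $Q_0$ affinely and bijectively onto
$$\Big\{\beta\ge0:\ \sum_i\beta_i=1,\ \sum_i\beta_ib_i=0\Big\}$$
for suitable $b_i\in\mathbb R^{n-1}$. Exactly $k-n$ inequalities are tight at each vertex. Hence the combinatorial type is stable under small changes of the $b_i$, and we may assume that they are distinct.

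The points $a_i:=(b_i,1+\|b_i\|^2)$ are all vertices of their convex hull. Perturb them slightly so that, in addition, any $n+1$ of them are affinely independent. Let $g(x)$ be the $(j+1)$-th largest of the numbers $a_i^\top x$, and let $f(x):=\frac12\|x\|^2-x_n$.

For small $w$, the point $0$ is proper for $f_w$, and $L$ is close to the positive $x_n$-axis. So $Q$ has the combinatorial type of $Q_0$. It remains to verify A1(ii), which also gives $K=\{1,\dots,k\}$ and $d=n$. In particular, A2 then fails.

At $x\ne0$, the active $a_i$ lie in the hyperplane $\{a:a^\top x=g(x)\}$. So there are at most $n$ of them, and they are affinely independent. All their orderings occur near $x$, and therefore all of them are essentially active.

At $x=0$, fix $i$ and choose $u$ such that $a_i^\top u$ is strictly the largest value. At $-u$ it is the smallest. Since no three $a_l$ are collinear, we can join $u$ to $-u$ by a polygonal path that crosses the hyperplanes $\{a_i^\top x=a_l^\top x\}$ one at a time. Along this path, $a_i^\top x$ takes every rank. Hence $g(x)=a_i^\top x$ on an open cone, and $i\in I^e(0)$.

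Choosing for $Q_0$ the dual of a cyclic polytope with $k$ facets, or a segment if $k=n+1$, gives equality throughout (3.5). ∎
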